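# A SHORT PRIMAL PROOF OF THE CONVERGENCE THEOREM FOR THE PROXIMAL INTERIOR POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Proximal Interior Point Algorithm (PIPA) of Corbineau, Chouzenoux and Pesquet applies variable metric forward-backward steps to logarithmic barrier problems. Its convergence theorem concerns strictly feasible composite convex programs with smooth constraints and a nonempty bounded solution set. For bounded metrics, each inner sequence converges under the Kurdyka-Łojasiewicz property. If the tolerances vanish faster than the barrier parameter, the outer sequence is bounded and its limit points are optimal. It converges if, moreover, strict complementarity holds and either one constraint is strictly convex or the constraint map is affine and injective. We give a short proof of all three statements, under the original assumptions, from textbook convex analysis. The main simplification is a rescaling argument on function values, which replaces the asymptotic analysis of dual variables.

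**Index Terms**— Convex optimization, Interior point methods, Proximal algorithms, Analytic center, Kurdyka-Łojasiewicz inequality.

## 1. INTRODUCTION

Barrier methods [1] handle inequality constraints by adding to the cost a term which blows up at the boundary of the feasible set, with a weight $\mu$ driven to zero. PIPA [2] solves the resulting subproblems approximately by proximal steps, so that the cost may be non-smooth. Its analysis has to treat the inner iterations, the limit points of the outer iterations, and the convergence of the whole outer sequence. The last question is the delicate one, since even the exact central path of a smooth convex program can oscillate [3].

These questions are answered by [2, Theorem 3.1], which is stated without proof, with pointers to [4, 5, 6]. The only full analysis known to us is in the journal article [7], whose organization we summarize from memory. For the inner loop, it combines results on barrier level sets [1], line searches [4] and abstract descent sequences [8]. For the outer loop, it introduces dual iterates, proves them bounded, and shows that the primal-dual limit points are saddle points. It then identifies the limit as an analytic center by a primal-dual argument of the type found in [5, 9]. Later work on proximal barrier methods extends them to nonconvex problems [10] and to Hilbert spaces [11].

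There is also a primal approach to limits of barrier trajectories, in which the current point is compared with a well-chosen competitor [12, 13, 14]. The competitor is typically obtained by a translation, which calls for linear or analytic-type structure in the data. No such structure is assumed in [2].

We use a homothety instead: an arbitrary strictly feasible point is contracted towards a solution at the same rate as $\mu$. Convexity prevents the singular part of the rescaled barrier function from increasing, and a Lagrange multiplier bounds this part from below. Its infimum then cancels from the comparison, which identifies the limit. No dual sequence has to be bounded or passed to the limit. The characterization of the limit is classical [9], but we have not seen this derivation elsewhere. For the inner loop, the underlying estimates are the standard ones of [4, 6, 8]. We prove them directly and conclude with one monotone quantity.

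Section 2 fixes the setting, Section 3 recalls the algorithm and the theorem, and Section 4 contains the entire proof.

## 2. PROBLEM FORMULATION

### 2.1. Notation and definitions

We write $[\![p]\!]=\{1,\dots,p\}$ and set $-\ln t=+\infty$ for $t\le 0$. The class of proper lower semicontinuous (lsc) convex functions on $\mathbb R^n$ is $\Gamma_0(\mathbb R^n)$. For $f$ in this class, $\gamma>0$ and $A$ symmetric positive definite, $\operatorname{prox}^A_{\gamma f}(x)$ is the minimizer of $\gamma f+\frac12\|\cdot-x\|_A^2$, where $\|u\|_A^2=\langle u,Au\rangle$. Equivalently,

$$y=\operatorname{prox}^A_{\gamma f}(x)\iff \gamma^{-1}A(x-y)\in\partial f(y).\tag{1}$$

A function $\Psi\in\Gamma_0(\mathbb R^n)$ is a *Kurdyka-Łojasiewicz (KL) function* [6] if the following holds at every $\bar x$ with $\partial\Psi(\bar x)\neq\emptyset$. There exist $\sigma>0$ and a continuous concave function $\psi$ on $[0,\sigma[$, with $\psi(0)=0$ and a positive continuous derivative on $]0,\sigma[$, such that

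$$\psi'\big(\Psi(x)-\Psi(\bar x)\big)\operatorname{dist}\big(0,\partial\Psi(x)\big)\ge1\tag{KL}$$

whenever $\|x-\bar x\|<\sigma$ and $0<\Psi(x)-\Psi(\bar x)<\sigma$.

Besides (1), we use two textbook facts [15, 16].

- If $f\in\Gamma_0(\mathbb R^n)$, its subdifferentials are nonempty and uniformly bounded on each compact subset of the interior of $\operatorname{dom}f$.
- (Descent lemma.) If $\nabla\varphi$ is $L$-Lipschitz on $[x,y]$, then $\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\frac L2\|y-x\|^2$.

### 2.2. Problem formulation

Let $F=f+g$, and let $s_i=-c_i$ be the slacks of the convex constraints $c=(c_i)_{i\in[\![p]\!]}$. The problem is

$$\mathcal P_0:\quad\text{minimize } F(x)\ \text{ over }\ \mathcal C=\{x\in\mathbb R^n\mid(\forall i\in[\![p]\!])\ s_i(x)\ge0\}.\tag{2}$$

Its optimal value is $F^*$, its solution set is $\mathcal X^*$, and $\mathcal D$ is the set where all slacks are positive. For $\mu>0$, the barrier problem is

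$$\mathcal P_\mu:\quad\text{minimize }\ \Psi_\mu(x)=F(x)+\mu B(x),\qquad B=-\sum_{i=1}^p\ln s_i.\tag{3}$$

We put $\varphi_\mu=g+\mu B$, so that $\Psi_\mu=f+\varphi_\mu$.

## 3. THE ALGORITHM

**Algorithm 1: PIPA [2].** Fix $\delta,\theta\in\,]0,1[$, $\bar\gamma>0$, a point $x_{0,0}\in\mathcal D$, and positive sequences $(\mu_j)_j$ and $(\epsilon_{i,j})_j$, $i\in[\![4]\!]$. For each $j=0,1,\dots$, perform the following steps for $k=0,1,\dots$

1. Select a symmetric positive definite matrix $A_{j,k}$.

2. With $x=x_{j,k}$, try $\gamma=\bar\gamma,\bar\gamma\theta,\bar\gamma\theta^2,\dots$ until the point $y=\operatorname{prox}^{A_{j,k}}_{\gamma f}\big(x-\gamma A_{j,k}^{-1}\nabla\varphi_{\mu_j}(x)\big)$ satisfies
$$\varphi_{\mu_j}(y)-\varphi_{\mu_j}(x)-\langle\nabla\varphi_{\mu_j}(x),y-x\rangle\le\frac\delta\gamma\|y-x\|^2_{A_{j,k}}.\tag{4}$$
Set $x_{j,k+1}=y$ and $\gamma_{j,k}=\gamma$.

3. Leave the loop on $k$, with $x_{j+1,0}=y$, if all of the following hold:
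$$\|x-y\|\le\epsilon_{1,j},\tag{5}$$
$$\gamma_{j,k}^{-1}\|A_{j,k}(x-y)\|\le\epsilon_{2,j},\tag{6}$$
$$\sum_{i=1}^p\Big|\frac{c_i(y)}{c_i(x)}-1\Big|\le\epsilon_{3,j},\tag{7}$$
$$\mu_j\Big\|\sum_{i=1}^p\frac{\nabla c_i(x)-\nabla c_i(y)}{c_i(x)}\Big\|\le\epsilon_{4,j}.\tag{8}$$

**Condition 3.1.** *For each $j$ there are $\underline\nu,\bar\nu>0$, possibly depending on $j$, with $\underline\nu I_n\preceq A_{j,k}\preceq\bar\nu I_n$ for all $k$.*

**Condition 3.2.** *As $j\to\infty$, $\mu_j\to0$ and $\epsilon_{i,j}/\mu_j\to0$ for each $i\in[\![4]\!]$.*

### 3.1. Convergence results

The hypotheses are those of [2].

**Assumption 3.1.**

(i) *$\mathcal X^*$ is nonempty and bounded.*

(ii) *The functions $f,g\in\Gamma_0(\mathbb R^n)$ are bounded below, $\mathcal D\ne\emptyset$, and $\overline{\mathcal D}\subset\operatorname{dom}f\subset\operatorname{dom}g$.*

(iii) *On its domain, $g$ has an $L_g$-Lipschitz gradient. Each $c_i$ is convex and of class $C^2$ on $\mathbb R^n$.*

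(iv) *Each $\Psi_{\mu_j}$ is a KL function.*

A *Lagrange multiplier* is a vector $\lambda\in[0,+\infty[^p$ such that

$$(\forall x\in\mathbb R^n)\qquad F(x)-F^*\ge\sum_{i=1}^p\lambda_is_i(x).\tag{9}$$

*Strict complementarity* means that some multiplier $\lambda$ and some $\hat x\in\mathcal X^*$ satisfy $\lambda_i+s_i(\hat x)>0$ for all $i$. Allowing the pair to depend on $i$ gives the same notion, by averaging the $p$ pairs.

**Theorem 3.1** ([2]). *Suppose that Assumption 3.1 and Condition 3.1 hold. Then all line searches and inner loops of Algorithm 1 terminate, and the following statements are true.*

(i) *For each $j$, the sequence $(x_{j,k})_{k\in\mathbb N}$, continued without the stopping test, converges to a solution of $\mathcal P_{\mu_j}$.*

(ii) *Under Condition 3.2, $(x_{j,0})_{j\in\mathbb N}$ is bounded and all its limit points belong to $\mathcal X^*$.*

(iii) *Assume Condition 3.2 and strict complementarity. If some $c_i$ is strictly convex, or if $c$ is affine and its matrix has full column rank, then $(x_{j,0})_{j\in\mathbb N}$ converges to a point of $\mathcal X^*$.*

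The affine case makes precise the rank condition left unspecified in a footnote of [2].

## 4. PROOF OF THE THEOREM

### 4.1. A growth bound

Fix $x^*\in\mathcal X^*$ and $R>0$ such that $\|x-x^*\|<R$ on $\mathcal X^*$. On the compact set $\{x\in\mathcal C\mid\|x-x^*\|=R\}$, the lsc function $F-F^*$ is positive, hence at least $\kappa R$ for some $\kappa>0$. Convexity along segments issued from $x^*$ gives

$$(\forall x\in\mathcal C)\qquad F(x)-F^*\ge\kappa\big(\|x-x^*\|-R\big).\tag{10}$$

Each concave function $s_i$ lies below its tangent at $0$, so $B(x)\ge-p\ln(1+\|x\|)-\text{const}$. Thus $\Psi_\mu$ is coercive. It is also lsc and convex, so its sublevel sets are compact convex subsets of the open set $\mathcal D$.

### 4.2. Inner iterations: termination and proof of (i)

Fix $j$ with $x_{j,0}\in\mathcal D$, and omit the subscripts $j$ and $\mu_j$. Let $K=\{x\mid\Psi(x)\le\Psi(x_0)\}$. By compactness, there are $\rho,L,M>0$ such that:

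- the closed $\rho$-neighborhood $K_\rho$ of $K$ lies in $\mathcal D$, and $\nabla\varphi$ is $L$-Lipschitz on this convex set;
- $\|u+\nabla\varphi(x)\|\le M$ for all $x\in K$ and $u\in\partial f(x)$.

**One step.** Suppose that $x_k\in K$, and let $y$ be the trial point for a stepsize $\gamma$. By (1),

$$\gamma^{-1}A_k(x_k-y)-\nabla\varphi(x_k)\in\partial f(y).\tag{11}$$

The subgradient inequalities for $f$ at $x_k$ and at $y$ give, respectively, the two sides of

$$-M\|y-x_k\|\le f(y)-f(x_k)+\langle\nabla\varphi(x_k),y-x_k\rangle\le-\gamma^{-1}\|y-x_k\|_{A_k}^2.\tag{12}$$

Hence $\|y-x_k\|\le\gamma M/\underline\nu$. If $\gamma\le\hat\gamma:=\underline\nu\min\{\rho/M,2\delta/L\}$, then $y\in K_\rho$ and the descent lemma yields (4). The line search therefore stops, with $\gamma_k\ge\underline\gamma:=\min\{\bar\gamma,\theta\hat\gamma\}$.

Put $d_k=\|x_{k+1}-x_k\|$ and $r_k=\Psi(x_k)-\min\Psi$. Adding (4) to the right inequality in (12) gives

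$$r_k-r_{k+1}\ge a\,d_k^2,\qquad a=(1-\delta)\underline\nu/\bar\gamma.\tag{13}$$

So $x_{k+1}\in K$, and by induction all iterates lie in $K$. Adding $\nabla\varphi(x_{k+1})$ to (11), with $y=x_{k+1}$, gives

$$\operatorname{dist}\big(0,\partial\Psi(x_{k+1})\big)\le b\,d_k,\qquad b=\bar\nu/\underline\gamma+L.\tag{14}$$

**Termination.** By (13), $d_k\to0$. On $K$, the maps $c_i$ and $\nabla c_i$ are uniformly continuous and $c_i$ is bounded away from zero. Also, $\|A_k\|/\gamma_k\le\bar\nu/\underline\gamma$. The left sides of (5)–(8) thus tend to zero, and the inner loop stops at a point of $\mathcal D$. By induction on $j$, the algorithm is well defined.

**Convergence.** Since $K$ contains a minimizer of $\Psi$, convexity and (14) give $r_{k+1}\le b\,d_k\operatorname{diam}K\to0$. Let $\bar x$ be a limit point of $(x_k)$. By lower semicontinuity it minimizes $\Psi$. Take $\sigma$ and $\psi$ from (KL) at $\bar x$. For all $k\ge1$ large enough that $r_k<\sigma$, set

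$$E_k=\|x_k-\bar x\|+d_{k-1}+\tfrac ba\psi(r_k),\qquad\Delta_k=\tfrac ba\big(\psi(r_k)-\psi(r_{k+1})\big)\ge0.$$

Suppose that $E_k<\sigma$. If $r_k>0$, concavity of $\psi$ and (13), followed by (14) and (KL), give

$$d_{k-1}\Delta_k\ge b\,d_{k-1}\psi'(r_k)\,d_k^2\ge d_k^2.$$

If $r_k=0$, then $d_k=0$ by (13). In both cases $2d_k\le d_{k-1}+\Delta_k$, and the triangle inequality yields

$$E_{k+1}-E_k\le2d_k-d_{k-1}-\Delta_k\le0.$$

Once it is below $\sigma$, the sequence $(E_k)$ is therefore nonincreasing. Since $\liminf E_k=0$, we get $E_k\to0$ and $x_k\to\bar x$. ∎

### 4.3. Outer limit points: proof of (ii)

Let $k$ be the index at which the $j$-th inner loop stops, and write $z_j^-=x_{j,k}$ and $z_j=x_{j,k+1}=x_{j+1,0}$. By (11), the convex function $F-\mu_j\sum_is_i(\cdot)/s_i(z_j^-)$ has at $z_j$ the subgradient

$$\gamma_{j,k}^{-1}A_{j,k}(z_j^--z_j)+\nabla g(z_j)-\nabla g(z_j^-)+\mu_j\sum_{i=1}^p\frac{\nabla c_i(z_j^-)-\nabla c_i(z_j)}{c_i(z_j^-)}.$$

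By (5), (6) and (8), its norm is at most $\mu_j\eta_j$, where

$$\eta_j=(L_g\epsilon_{1,j}+\epsilon_{2,j}+\epsilon_{4,j})/\mu_j\to0.$$

By (7), $\omega_{i,j}:=s_i(z_j)/s_i(z_j^-)\to1$. For every $y\in\operatorname{dom}F$, the subgradient inequality gives

$$\frac{F(z_j)-F(y)}{\mu_j}\le\sum_{i=1}^p\omega_{i,j}\Big(1-\frac{s_i(y)}{s_i(z_j)}\Big)+\eta_j\|z_j-y\|.\tag{15}$$

Take $y=x^*$, whose slacks are nonnegative, and use (10):

$$\kappa\big(\|z_j-x^*\|-R\big)\le F(z_j)-F^*\le\mu_j(p+\epsilon_{3,j})+\mu_j\eta_j\|z_j-x^*\|.$$

Eventually $\mu_j\eta_j\le\kappa/2$, so $(z_j)$ is bounded. The right side then tends to zero, so $F(z_j)\to F^*$. As $\mathcal C$ is closed and $F$ is lsc, every limit point lies in $\mathcal X^*$. ∎

### 4.4. Rescaling: proof of (iii)

For $y\in\mathcal D$, apply $\tau\ge1+\ln\tau$ to $\tau=\omega_{i,j}s_i(y)/s_i(z_j)$ in (15). This gives

$$\frac{\Psi_{\mu_j}(z_j)-\Psi_{\mu_j}(y)}{\mu_j}\le\sum_{i=1}^p\big(\omega_{i,j}-1-\ln\omega_{i,j}\big)+\eta_j\|z_j-y\|.\tag{16}$$

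The right side tends to zero, uniformly for $y$ in bounded sets.

**Splitting the barrier function.** Let $(\hat x,\lambda)$ be a strictly complementary pair, and let $I=\{i\mid\lambda_i>0\}$. Define

$$G(x)=-\sum_{i\notin I}\ln s_i(x),\qquad H(x,\mu)=\frac{F(x)-F^*}{\mu}-\sum_{i\in I}\ln\frac{s_i(x)}\mu,$$

the latter for $x\in\mathcal D$ and $\mu>0$. The function $G:\mathbb R^n\to\,]-\infty,+\infty]$ is continuous, and $G(\hat x)$ is finite. On $\mathcal D$, the sum $H(\cdot,\mu)+G$ differs from $\Psi_\mu/\mu$ by a constant depending only on $\mu$.

We need two properties of $H$. First, (9) and $\tau\ge1+\ln\tau$ give

$$H(x,\mu)\ge\sum_{i\in I}\Big(\lambda_i\frac{s_i(x)}\mu-\ln\frac{s_i(x)}\mu\Big)\ge\sum_{i\in I}(1+\ln\lambda_i),$$

so $h=\inf\{H(x,\mu)\mid x\in\mathcal D,\ \mu>0\}$ is finite.

Second, let $y\in\mathcal X^*$, $x\in\mathcal D$ and $t\in\,]0,1]$. By convexity, the point $x'=y+t(x-y)$ satisfies $F(x')-F^*\le t(F(x)-F^*)$ and $s_i(x')\ge t\,s_i(x)$ for all $i$. Hence $x'\in\mathcal D$ and

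$$H\big(y+t(x-y),\,t\mu\big)\le H(x,\mu).\tag{17}$$

**Every limit point minimizes $G$ on $\mathcal X^*$.** Fix $y\in\mathcal X^*$ with $G(y)<+\infty$, and fix $x\in\mathcal D$ and $\mu>0$. For $j$ large enough that $\mu_j\le\mu$, put $y_j=y+(\mu_j/\mu)(x-y)$. Then $y_j\in\mathcal D$ and $y_j\to y$. By (16) and (17),

$$\begin{aligned}h+G(z_j)&\le H(z_j,\mu_j)+G(z_j)\\&\le H(y_j,\mu_j)+G(y_j)+o(1)\\&\le H(x,\mu)+G(y)+o(1).\end{aligned}$$

Any limit point $z$ of $(z_j)$ thus satisfies $h+G(z)\le H(x,\mu)+G(y)$. Taking the infimum over $(x,\mu)$ and cancelling $h$ gives $G(z)\le G(y)$. By (ii), $z\in\mathcal X^*$, so $z$ minimizes $G$ on $\mathcal X^*$. The minimum is finite because $G(\hat x)$ is.

**The minimizer is unique.** Let $z$ and $z'$ be two such minimizers, with midpoint $w\in\mathcal X^*$. For $i\notin I$,

$$s_i(w)\ge\tfrac12\big(s_i(z)+s_i(z')\big)\ge\sqrt{s_i(z)s_i(z')}.$$

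These numbers are positive, and any strict inequality would give $G(w)<\frac12(G(z)+G(z'))$, contradicting minimality. Hence $s_i(z)=s_i(w)=s_i(z')$. The same holds for $i\in I$, since (9) forces these slacks to vanish on $\mathcal X^*$.

Thus $c(z)=c(w)=c(z')$. This implies $z=z'$ if some $c_i$ is strictly convex, and also if $c$ is injective. The bounded sequence $(z_j)$ has a single limit point, so it converges. ∎

## 5. CONCLUSION

The convergence theorem for PIPA rests on the two-sided estimate (12), the monotone quantity $E_k$, the subgradient inequality (15), and the scaling inequality (17). No external result on barrier functions, line searches, descent sequences or central paths is invoked. Under the hypotheses of (iii), the proof also identifies the limit as the minimizer of $G$ on $\mathcal X^*$, that is, the analytic center of the solution set. The KL property enters only in the last step of Section 4.2, so termination and statements (ii) and (iii) remain true without Assumption 3.1(iv).
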